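\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Stochastic Decentralized Optimization over Curved Private Sets with Fewer Linear Oracles and Rounds: an Amortized Sliding Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

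\begin{abstract}
Workers in a network often have private constraint sets that they can access only through linear optimization (LO). For smooth convex stochastic problems of this kind, the method of Nguyen, Li and Zhao \cite{NLZ} needs $O(\eps^{-2})$ LO calls and $O(\eps^{-1})$ communication rounds. We determine how both exponents depend on the curvature of the sets. For uniformly convex sets of power $q\in[2,\infty]$, where $q=\infty$ means arbitrary compact convex sets, our method needs $\tO(\eps^{-2(q-1)/(q+2)})$ LO calls and $\tO(\eps^{-(q-1)/q})$ rounds. It keeps the optimal sampling complexity $O(\eps^{-1/2}+\sigma^2\eps^{-2})$. Both exponents improve for every finite $q$, and for strongly convex sets both fall to $1/2$. With a strongly convex objective, the same LO bound holds with $\tO(\eps^{-1/2})$ rounds and $O(\log\eps^{-1}+\sigma^2\eps^{-1})$ samples. We prove lower bounds with the same exponents for every $q$: on LO calls for deterministic algorithms, and on rounds for zero-respecting algorithms.
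\end{abstract}

\section{Introduction}
In many learning tasks, both the data and the constraints are spread over machines that do not share them. We study the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in X} f(x),\qquad f=\sum_{i=1}^m f_i,\qquad X=\bigcap_{i=1}^m X_i\neq\emptyset .
\end{equation}
Worker $i$ can sample stochastic gradients of the smooth convex function $f_i$. It can also call an LO oracle, which maximizes a linear function over the compact convex set $X_i\subset\R^d$. The workers are the vertices of a connected graph with diameter $\Delta$ and Laplacian $\mathcal L$. In one round, neighbors exchange $O(d)$ numbers.

Let $\cA=\mathcal L\otimes I_d$. As in \cite{LOZ,NLZ}, an \emph{$\eps$-solution} is a tuple $\mathbf x=(x^{(1)},\dots,x^{(m)})$ with
\[
x^{(i)}\in X_i,\qquad \E\sum_i f_i(x^{(i)})-f^*\le\eps,\qquad \E\|\cA\mathbf x\|\le\eps .
\]
The inexact primal-dual sliding method (I-PDS) of \cite{NLZ} finds one with an optimal number of samples, but it spends $O(\eps^{-2})$ LO calls. Its authors suspect that this is hard to improve under their assumptions, and they propose looking for settings with faster rates. We confirm the suspicion for deterministic algorithms. We also show that curvature of any power type lowers the LO exponent and, for convex objectives, the communication exponent.

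\subsection{Related works}
Decentralized Frank--Wolfe methods for a common constraint set appear in \cite{Wai,LQX}. Lan, Ouyang and Zhou \cite{LOZ} treat private sets using projections. I-PDS, the closest work to ours, replaces these projections by the conditional gradient procedure of \cite{LZ}. Centralized conditional gradient methods with affine or functional constraints likewise use $\tO(\eps^{-2})$ LO calls \cite{YFC,LRZ,CLMR}.

Curvature is known to help when there is a \emph{single} set. For strongly convex objectives, Frank--Wolfe has rate $T^{-2}$ over strongly convex sets \cite{GH} and intermediate rates over uniformly convex sets \cite{KDP}. The rate $T^{-4}$ over strongly convex sets was obtained recently, with gradient queries allowed outside the set \cite{T4}. Liu and Grimmer \cite{LG} treat intersections of strongly convex sets at rate $O(1/T)$, using line searches and normal vectors in place of LO calls.

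These results do not give our bounds. The workers have no LO oracle for $X$, and the product $X_1\times\dots\times X_m$ has flat faces. A faster inner solver for I-PDS would still leave order $1/\eps$ inner iterations in the convex case, each with an LO call and a communication round.

\subsection{Our Contributions}
First, we reduce the LO complexity to $\tO(\eps^{-2(q-1)/(q+2)})$ without increasing the sampling complexity. We assume nothing about which constraints are active or how small their multipliers are. The main tool is a \emph{tracker}, which enforces a constraint on the average of a sequence at a low amortized cost.

Second, we reduce the communication complexity for convex objectives to $\tO(\eps^{-(q-1)/q})$. This result needs no constraint qualification, so the sets may meet in a single point.

Third, we prove lower bounds with the same exponents. Table~\ref{tab} compares the upper bounds.

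\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Algorithm & Objective & Sampling & Communication & LO\\
\midrule
I-PDS \cite{NLZ} & convex & $O(\eps^{-1/2}+\sigma^2\eps^{-2})$ & $O(\eps^{-1})$ & $O(\eps^{-2})$\\
Theorem~\ref{thm:main} & convex & same & $\tO(\eps^{-(q-1)/q})$ & $\tO(\eps^{-2(q-1)/(q+2)})$\\
\quad at $q=2$ & convex & same & $\tO(\eps^{-1/2})$ & $\tO(\eps^{-1/2})$\\
\midrule
I-PDS \cite{NLZ} & strongly convex & $O(\log\eps^{-1}+\sigma^2\eps^{-1})$ & $O(\eps^{-1/2})$ & $O(\eps^{-2})$\\
Theorem~\ref{thm:main} & strongly convex & same & $\tO(\eps^{-1/2})$ & $\tO(\eps^{-2(q-1)/(q+2)})$\\
\quad at $q=2$ & strongly convex & same & $\tO(\eps^{-1/2})$ & $\tO(\eps^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Costs per worker for uniformly convex sets of power $q$. $\tO$ hides logarithmic factors.}\label{tab}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:alg} presents the method and Section~\ref{sec:main} its guarantees. Section~\ref{sec:disc} discusses limitations. Complete proofs are in the appendix.

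\section{Algorithms}\label{sec:alg}
Norms are Euclidean and $B(c,r)$ is a closed ball. We scale lengths so that each $X_i$ has diameter at most $1$. The parameters $\alpha,q,L,\mu,\sigma$ are defined in Section~\ref{sec:main}, and we write
\[
p=\frac{2(q-1)}{q+2},\qquad V(x)=\max_i\dist(x,X_i).
\]
For $q<\infty$, worker $i$ holds a ball $B(c_i,r)\subseteq X_i$ with $r>0$; two LO calls produce one (Appendix~\ref{app:curv}). For $q=\infty$ we set $\alpha=1$, $r=0$, $p=2$, and $c_i$ is any point of $X_i$. The ball $\cB=B(c_1,2)$ contains every $X_i$.

\textbf{The tracker.} Over a curved set, the maximizer of a cumulative vector $Y$ is stable as long as $Y$ stays away from the origin \cite{HLGS}. This can fail for a constraint that is inactive or only weakly active. We therefore lift $X_i$ to a dome in $\R^{d+1}$, and pair it with a cone:
\begin{align*}
\cD&=\{(c_i+\lambda(v-c_i),\zeta):\ v\in X_i,\ 0\le\lambda\le1,\ 0\le\zeta\le1-\lambda^2\},\\
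\cC&=\{(y,-\zeta):\ \zeta\ge0,\ \|y\|\le r\zeta/2\}.
\end{align*}
The height $\zeta$ certifies depth inside $X_i$, and residuals in $\cC$ are covered by that depth. The dome is related to the squared-gauge regularizer of \cite{ALLW}.

Fix $\eta=2^{-J}$ with an integer $J\ge1$, and an integer $K\ge\max\{2048,\sqrt{2/\eta}\}$. For $0\le j\le J$ put
\[
W_j=2^j\eta,\qquad \Psi_j(s)=\sum_{l=0}^j\frac{W_l}{4}\big(\dist(s,\cC)-l\eta\big)_+^2,\qquad \Psi=\Psi_J .
\]
Algorithm~\ref{alg:track} penalizes its cumulative residual $s$ by $\Psi$. It tries the cheaper truncations $\Psi_0,\Psi_1,\dots$ in turn. Its inner loop is a conditional gradient method with an optimistic direction, in the spirit of \cite{WA}. An expensive step always raises the last coordinate of $Y$, which makes later steps cheaper.

\begin{algorithm}[h]
\caption{The tracker of worker $i$}\label{alg:track}
\begin{algorithmic}
\State A fresh tracker has $s=0$ and $Y=(0,\eta^2)$. Let $\kappa$ denote the last coordinate of $Y$.
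\Procedure{Respond}{$a,x^-$}
\State $s^\circ=s+a(x^-,0)$
\For{$j=0,\dots,J$}
\State $e_j=W_j\eta^2/K$,\quad $\chi_j=KaW_j\eta/\kappa$,\quad $S_j=200(\chi_j/\alpha)^{2/(q+2)}\eta^{-p}$,\quad $\tau=\min\{\frac12,K/S_j\}$
\State $u\gets(c_i,0)$,\quad $z\gets\nabla\Psi_j(s^\circ-au)$
\For{$\lceil\tau^{-1}\ln(18/e_j)\rceil$ iterations}
\State $v\gets\argmax_{v'\in\cD}\ip{Y+a[(1-\tau)z+\tau\nabla\Psi_j(s^\circ-au)]}{v'}$ \Comment{one LO call}
\State $u\gets(1-\tau)u+\tau v$, and then $z\gets(1-\tau)z+\tau\nabla\Psi_j(s^\circ-au)$
\EndFor
\State \textbf{if} $j=J$ or $\dist(s^\circ-au,\cC)\le(j+1)\eta$ \textbf{then return} the first $d$ coordinates of $z$
\EndFor
\EndProcedure
\Procedure{Update}{$x$}
\State $s\gets s+a((x,0)-u)$ and $Y\gets Y+az$, with $a,u,z$ from the last response
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{A sliding run.} Algorithm~\ref{alg:run} wraps the trackers in an accelerated stochastic gradient loop \cite{Lan}. As in \cite{LOZ,NLZ}, one mini-batch serves a whole block of steps. Each worker doubles its own penalty weight when its residual is large, a device that goes back to Powell \cite{Powell}.

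All workers hold the same iterate $x^t$. Its update is a projection onto a Euclidean ball. The required sums over workers take $O(\Delta)$ rounds along a spanning tree.

The inputs are a center $x^0$, a radius $R$, tolerances $\eps'$ and $\eta$, and a limit $\Lambda$ on the number of doublings. Set
\[
w_0=\frac{\eps'}{26m\eta^2},\qquad U=4R\sqrt{\frac{mL}{\eps'}},\qquad
K_0=\begin{cases}4R/\eta,&\mu=0,\\ \sqrt{24w_0/\mu},&\mu>0,\end{cases}
\]
\[
K=\big\lceil\max\{2048,\sqrt{2/\eta},U,K_0\}\big\rceil,\qquad H=\frac{K(K+1)}2,\qquad a_t=\frac tH .
\]
Starting from $t_0=A_0=0$, define blocks $I_k=\{t_{k-1}+1,\dots,t_k\}$ and batch sizes $b_k$ as follows, until $t_N=K$:
\[
P_k=\frac{\eps'}{2R^2}+\frac{m\mu}2A_{k-1},\qquad T_k=\Big\lfloor\sqrt{\tfrac{HP_k}{4mL}}\Big\rfloor,\qquad t_k=\min\{K,t_{k-1}+T_k\},
\]
\[
\beta_k=\sum_{t\in I_k}a_t,\qquad A_k=A_{k-1}+\beta_k,\qquad b_k=1+\Big\lfloor\frac{8m\sigma^2\beta_k\sqrt{A_k}}{P_k\eps'}\Big\rfloor .
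\]

\begin{algorithm}[h]
\caption{A sliding run}\label{alg:run}
\begin{algorithmic}
\State Set $\hat x_0=\bar x_0=x^0$. Each worker starts a fresh tracker and sets $w_i=w_0$.
\For{$k=1,\dots,N$}
\State $y_k=(A_{k-1}\bar x_{k-1}+\beta_k\hat x_{k-1})/A_k$
\State $v_k=\sum_i(\text{mean of $b_k$ stochastic gradients of $f_i$ at $y_k$})-m\mu y_k$
\For{$t\in I_k$}
\State Worker $i$ computes $g_i^t=\textsc{Respond}(a_t,x^{t-1})$. Set $\gamma_t=2a_t^2\sum_iw_i$ and
\[
x^t=\argmin_{x\in B(x^0,R)}\ a_t\Big[\Big\langle v_k+\sum_iw_ig_i^t,x\Big\rangle+\frac{m\mu}2\|x\|^2+\frac{P_k}{2\beta_k}\|x-\hat x_{k-1}\|^2\Big]+\frac{\gamma_t}2\|x-x^{t-1}\|^2 .
\]
\State Worker $i$ calls $\textsc{Update}(x^t)$.
\State If its $\Psi(s)\ge16\eta^2$ and $w_i<2^\Lambda w_0$, it doubles $w_i$ and starts a fresh tracker.
\EndFor
\State $\hat x_k=\beta_k^{-1}\sum_{t\in I_k}a_tx^t$,\quad $\bar x_k=(A_{k-1}\bar x_{k-1}+\beta_k\hat x_k)/A_k$
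\EndFor
\State Output $\bar x=\bar x_N=\sum_ta_tx^t$.
\end{algorithmic}
\end{algorithm}

\textbf{The complete method.} If $\mu>0$, we perform one run. If $\mu=0$, we perform $O(\log\eps^{-1})$ runs, each centered at the previous output and with half the previous radius. Finally, each worker feeds the last output repeatedly to a fresh tracker to obtain a nearby point of $X_i$. Appendix~\ref{app:main} specifies the tolerances.

\section{Main results}\label{sec:main}
\begin{definition}[see \cite{KDP}]\label{def:uc}
Let $\alpha\in(0,1]$ and $2\le q<\infty$. A compact convex set is $(\alpha,q)$-uniformly convex if, for any two of its points $x,y$ and any $\theta\in[0,1]$, it contains the ball
\[
B\big(\theta x+(1-\theta)y,\ \alpha\theta(1-\theta)\|x-y\|^q\big).
\]
Every compact convex set counts as $(1,\infty)$-uniformly convex.
\end{definition}

\begin{assumption}\label{as:set}
Each $X_i$ is $(\alpha,q)$-uniformly convex, for some $q\in[2,\infty]$.
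\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i:\R^d\to\R$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. A bound $G\ge\sum_i\max_{\cB}\|\nabla f_i\|$ is known.
\end{assumption}
\begin{assumption}\label{as:noise}
At any point of $\cB$, worker $i$ can draw unbiased estimates of $\nabla f_i$ with variance at most $\sigma^2$. Given the past, the draws are independent within a batch and across workers.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:set}--\ref{as:noise}, the method of Section~\ref{sec:alg} returns an $\eps$-solution. As $\eps\to0$, its costs per worker are as follows.
\begin{itemize}
\item If $\mu=0$, it uses
\[
O\Big(\sqrt{\frac{mL}{\eps}}+\frac{m\sigma^2}{\eps^2}\Big)\text{ samples},\qquad
\tO\big(\Delta\,\eps^{-\frac{q-1}q}\big)\text{ rounds},\qquad
\tO\big(\eps^{-\frac{2(q-1)}{q+2}}\big)\text{ LO calls}.
\]
\item Let $\mu>0$. Suppose, as in the analyses of \cite{LOZ,NLZ}, that the constraint $\cA\mathbf x=0$ has a Lagrange multiplier $z^*$ with a known norm bound. Then it uses
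\[
O\Big(\sqrt{\frac L\mu}\log\frac{mL}\eps+\frac{\sigma^2}{\mu\eps}\Big)\text{ samples},\qquad
\tO\big(\Delta\,\eps^{-\frac12}\big)\text{ rounds},\qquad
\tO\big(\eps^{-\frac{2(q-1)}{q+2}}\big)\text{ LO calls}.
\]
\end{itemize}
The constants in $O$ are absolute. Those in $\tO$ depend only on $m,L,G,\alpha,r,\|\cA\|$ and, in the second case, on $\mu$ and the bound on $\|z^*\|$.
\end{theorem}

Call an algorithm \emph{zero-respecting} if a worker's queries, messages and output use only coordinates that were nonzero in its initial point, its oracle answers or the messages it has received.

\begin{theorem}\label{thm:lower}
Fix $q\in[2,\infty]$. There are $\alpha,r,G>0$, depending only on $q$, for which the following holds. Consider two workers with $L=1$ and $\sigma=0$, whose sets are $(\alpha,q)$-uniformly convex and share a known ball of radius $r$. Suppose that a deterministic algorithm returns an $\eps$-solution on all such instances, in every dimension.
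\begin{itemize}
\item It needs $\Omega(\eps^{-2(q-1)/(q+2)})$ LO calls, even if $\mu=1$ and communication is free.
\item If it is zero-respecting, it needs $\Omega(\eps^{-(q-1)/q})$ rounds for $\mu=0$ and $\Omega(\eps^{-1/2})$ rounds for $\mu=1$, even if oracle calls are free.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
The argument has three steps, all proved in Appendix~\ref{app:proofs}.

\textbf{Step 1}: We bound the error and the total cost of a tracker on an arbitrary input sequence.

\begin{lemma}\label{lem:track}
Let $n\le K$ and $x^0,\dots,x^n\in\cB$. Let $a_t\in(0,2/K]$ with $\sum_{t=1}^na_t\le1$. Suppose that a fresh tracker executes $g^t=\textsc{Respond}(a_t,x^{t-1})$ and $\textsc{Update}(x^t)$ for $t=1,\dots,n$, ending with residual $s^n$.
\begin{enumerate}
\item[(a)] For all $x\in X_i$,
\[
\sum_ta_t\ip{g^t}{x^t-x}\ge\Psi(s^n)-3\eta^2-\sum_ta_t^2\|x^t-x^{t-1}\|^2 .
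\]
\item[(b)] Without further LO calls, one can compute $x'\in X_i$ with $\|\sum_ta_t(x^t-x')\|\le2J\eta+4\sqrt{\Psi(s^n)}$.
\item[(c)] The number of LO calls is at most $(K+C\eta^{-p})\,\mathrm{polylog}(K/\eta)$. Here $C=\alpha^{-2/(q+2)}/r$ if $q<\infty$, and $C=1$ otherwise.
\end{enumerate}
\end{lemma}

\textbf{Step 2}: We turn Lemma~\ref{lem:track} into a guarantee for one run. For $\mu=0$, this guarantee holds against any feasible point of the ball, whether or not it is optimal.

\begin{prop}\label{prop:run}
Suppose that $B(x^0,R)\subseteq\cB$, and fix $x\in X\cap B(x^0,R)$ before the run.
\begin{enumerate}
\item[(a)] If $\mu=0$, then $\E(f(\bar x)-f(x))_+\le2\eps'$ and
\[
\Pr\big[V(\bar x)>\Lambda(2J+17)\eta\big]\le3m(1+4G/\eps')2^{-\Lambda}.
\]
Moreover, $\sum_kb_k\le2U+1+16m\sigma^2R^2/\eps'^2$.
\item[(b)] Let $\mu>0$, $\Lambda=0$ and $f(x)=f^*$. Suppose that $f\ge f^*-ZV$ on $\cB$, where $0\le Z(2J+4\sqrt m)\eta\le\eps'$. Then
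\[
\E f(\bar x)-f^*\le\eps',\qquad \E V(\bar x)\le(2J+112\sqrt m)\eta .
\]
Moreover, $\sum_kb_k=O\big(\sqrt{L/\mu}\log(2+U)+\sigma^2/(\mu\eps')\big)$.
\end{enumerate}
\end{prop}

\textbf{Step 3}: A run with $\mu=0$ takes about $R/\eta$ steps, so we want to shrink $R$. Its output need not be close to a minimizer. Curvature instead supplies a new feasible point to compare against.

\begin{lemma}\label{lem:local}
Let $q<\infty$, $\rho\in(0,1]$, $x\in X$ and $V(y)\le\alpha(\rho/2)^q$. Then the point $x'$ of $B(y,\rho)$ nearest to $x$ belongs to $X$, and $f(x')\le\max\{f(x),f(y)\}$.
\end{lemma}

This lets us shrink the radius to about $\eps^{1/q}$ while the feasibility tolerance falls to about $\eps$. Each run then takes $\tO(\eps^{1/q-1})$ steps. The objective errors of the runs add up. Since their sample costs shrink with the radius, the errors and the costs can both be made geometric series.
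\end{proof}

\textbf{Remark}: For strongly convex sets and exact gradients, all three costs are $\tO(\eps^{-1/2})$ even when the objective is only convex. Up to logarithms, this is the rate of unconstrained accelerated gradient descent.

\section{Discussion}\label{sec:disc}
Theorems~\ref{thm:main} and~\ref{thm:lower} identify the rates of \cite{NLZ} as the endpoint $q=\infty$ of a family of optimal exponents. At that endpoint, which is all that we can use for polytopes and nuclear-norm balls, we recover the LO and communication bounds of \cite{NLZ} only up to logarithms. Theorem~\ref{thm:lower} shows that, for the algorithms it covers, better worst-case exponents require some condition on the instance.

Two features of our model differ from \cite{NLZ}. That paper also defines smoothness on all of $\R^d$, but it assumes the variance bound only on $X_i$, whereas we sample anywhere in $\cB$ and use independence across workers. We also aggregate along a spanning tree, whereas I-PDS only multiplies by the Laplacian. Our results are theoretical, and we report no experiments. It remains open to remove the logarithms, to adapt to unknown $(\alpha,q)$, and to extend the lower bounds to randomized algorithms.

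\appendix
\section{Discussions on the curvature of the constraint sets}\label{app:curv}
Euclidean balls and ellipsoids have $q=2$. For $1<\nu<\infty$, the $\ell_\nu$ and Schatten-$\nu$ balls have $q=\max\{2,\nu\}$ \cite{GH,KDP}. Since we use the Euclidean norm, their constants $\alpha$ and $r$ may depend on the dimension.

Let $q<\infty$, and let $v$ maximize $\ip g\cdot$ over $X_i$. Compare $v$ with the best point of the ball in Definition~\ref{def:uc} centered at $\theta v'+(1-\theta)v$. Dividing by $\theta$ and letting $\theta\to0$ gives the standard inequality
\begin{equation}\label{eq:scaling}
\ip g{v-v'}\ge\alpha\|g\|\|v-v'\|^q\qquad(v'\in X_i).
\end{equation}

To find an inner ball, call the oracle at $\pm g$ for some $g\ne0$, and let $v^\pm$ be the answers. Then $X_i$ contains the ball of radius $\alpha\|v^+-v^-\|^q/4$ around their midpoint. We let $r\le1/2$ be the smallest radius among the workers' inner balls. If $v^+=v^-$, then $X_i$ lies in a hyperplane. Definition~\ref{def:uc} then forces it to be a single point, which solves \eqref{eq:problem}.

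\section{Proof of key results}\label{app:proofs}
We use two standard facts. A convex $M$-smooth function $\phi$ on a Euclidean space satisfies
\begin{equation}\label{eq:coco}
\phi(y)\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+\tfrac1{2M}\|\nabla\phi(y)-\nabla\phi(x)\|^2 .
\end{equation}
If moreover $\phi\ge0$, then
\begin{equation}\label{eq:self}
\|\nabla\phi(x)\|^2\le2M\phi(x),\qquad \phi(y)\le2\phi(x)+M\|y-x\|^2 .
\end{equation}

\subsection{Linear oracle error bounds}
\begin{lemma}\label{lem:dome}
The dome is convex, and $X_i\times\{0\}\subseteq\cD\subseteq X_i\times[0,1]$. If $(y,\zeta)\in\cD$, then $B(y,r\zeta/2)\subseteq X_i$. For $Q=(g,\kappa)$ with $\kappa>0$, one LO call yields a maximizer $\hat v$ of $\ip Q\cdot$ over $\cD$. If $q<\infty$, then
\[
\ip Q{\hat v-u}\ge\alpha5^{-q}\kappa\|\hat v-u\|^q\qquad(u\in\cD).
\]
\end{lemma}
\begin{proof}
Translate so that $c_i=0$. Then all points of $X_i$ have norm at most $1$. Convexity of $\cD$ follows from convexity of $X_i$ and concavity of $1-\lambda^2$, and the two inclusions are immediate. The ball statement holds because $B(\lambda v,(1-\lambda)r)\subseteq X_i$ and $1-\lambda\ge\zeta/2$.

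Let $v$ maximize $\ip g\cdot$ over $X_i$. The function $\lambda\mapsto\lambda\ip gv-\kappa\lambda^2$ is maximized on $[0,1]$ at $\lambda=\min\{1,\ip gv/(2\kappa)\}$. Thus $\hat v=(\lambda v,1-\lambda^2)$ is a maximizer, and $\|g\|\ge2\kappa\lambda$.

Write $u=(\lambda'v',1-\lambda'^2-\omega)$ with $\omega\in[0,1]$. By strong concavity in $\lambda$ and \eqref{eq:scaling},
\[
\ip Q{\hat v-u}\ge\lambda'\ip g{v-v'}+\kappa(\lambda-\lambda')^2+\kappa\omega
\ge\alpha\kappa\big[\lambda\lambda'\|v-v'\|^q+(\lambda-\lambda')^2+\omega\big].
\]
Let $\rho\le1$ be the largest of $\min\{\lambda,\lambda'\}\|v-v'\|$, $|\lambda-\lambda'|$ and $\omega$. The bracket is at least $\rho^q$. Also $\|\hat v-u\|\le\|\lambda v-\lambda'v'\|+|\lambda^2-\lambda'^2|+\omega\le5\rho$.
\end{proof}

We record some properties of the penalties. The $l$-th summand of $\Psi_j$ is $W_l/4$ times the squared distance to a convex set. Hence $\Psi_j$ is convex and $W_j$-smooth, with $W_j\le1$. We have $\Psi_j\le\Psi$, with equality where $\dist(s,\cC)\le(j+1)\eta$.

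The gradients of $\Psi_j$ lie in the polar cone $\{(g,\kappa):\kappa\ge r\|g\|/2\}$ of $\cC$. Every average $z$ of such gradients therefore satisfies
\begin{equation}\label{eq:last}
z_{d+1}\ge r\|z\|/3\ge0 .
\end{equation}
In the setting of Lemma~\ref{lem:track}, all arguments of $\Psi_j$ have norm at most $\sqrt{17}<5$, and so do all gradients. It follows that $Y$ and all query directions have norm at most $6$. By \eqref{eq:last}, $\kappa$ is nondecreasing, so $\kappa\in[\eta^2,6]$.

Write $h(Q)=\max_{u\in\cD}\ip Qu$.

\begin{lemma}\label{lem:inner}
Let $(u,z)$ be the result of the inner loop at level $j$, and put $\tilde s=s^\circ-au$. There is an affine function $\ell\le\Psi_j$ with gradient $z$ such that
\begin{equation}\label{eq:gap}
\big[\Psi_j(\tilde s)-\ell(\tilde s)\big]+\big[h(Y+az)-\ip{Y+az}u\big]\le e_j .
\end{equation}
Moreover, $u$ minimizes $F(\cdot)=\Psi_j(s^\circ-a\,\cdot)-\ip Y\cdot$ over $\cD$ to within $e_j$.
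\end{lemma}
\begin{proof}
The function $F$ is convex and $M$-smooth, with $M=a^2W_j$. Let $u_n,z_n$ be the inner iterates. Let $\ell_0$ be the tangent plane of $\Psi_j$ at $s^\circ-au_0$. Let $\ell_{n+1}$ be $(1-\tau)\ell_n$ plus $\tau$ times the tangent plane at $s^\circ-au_{n+1}$. Then $\ell_n\le\Psi_j$ and $\nabla\ell_n=z_n$. Put
\[
F_n(u')=\ell_n(s^\circ-au')-\ip Y{u'},\qquad E_n=F(u_n)-\min_{\cD}F_n .
\]
The gap $E_n$ equals the left side of \eqref{eq:gap} at $(u_n,z_n)$, and it bounds the suboptimality of $u_n$. Initially $E_0\le6\sqrt2<9$.

Let $Q$ and $v$ be the direction and the answer in step $n$, and put $b=\nabla F(u_{n+1})-\nabla F(u_n)$. Using \eqref{eq:coco} and $u_{n+1}=(1-\tau)u_n+\tau v$,
\begin{align*}
F_{n+1}(v)&\ge(1-\tau)(F(u_n)-E_n)+\tau\big[F(u_{n+1})+\ip{\nabla F(u_{n+1})}{v-u_{n+1}}\big]\\
&\ge F(u_{n+1})-(1-\tau)E_n+\|b\|^2/(4M).
\end{align*}
Since $\nabla F_{n+1}=-Q+\tau b$, Young's inequality gives
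\[
E_{n+1}\le(1-\tau)E_n+\max_{u'\in\cD}\big\{M\tau^2\|v-u'\|^2-\ip Q{v-u'}\big\}.
\]
We claim that the maximum is at most $\tau e_j/2$. Recall that $a\le2/K$ and $\tau\le K/S_j$.

If $\|v-u'\|^2\le S_j\eta^2/8$, the first term is at most $\tau e_j/2$, and $\ip Q{v-u'}\ge0$. For $q=\infty$ this covers all of $\cD$, because $S_j\eta^2/8=25$. For $q<\infty$ and any other $u'$, the definition of $S_j$ gives
\[
M\tau^2\le\frac{2KaW_j}{S_j^2}=\frac{2\kappa\chi_j}{\eta S_j^2}\le\alpha5^{-q}\kappa\Big(\frac{S_j\eta^2}8\Big)^{(q-2)/2}\le\alpha5^{-q}\kappa\|v-u'\|^{q-2}.
\]
The last coordinate of $Q$ is at least $\kappa$, so the expression in braces is nonpositive by Lemma~\ref{lem:dome}.

Thus $E_n\le9(1-\tau)^n+e_j/2$, which is at most $e_j$ when the loop ends.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
A superscript $t$ marks the accepted quantities of step $t$ and the state after that step.

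(a) Let $e',e''\ge0$ be the two brackets of \eqref{eq:gap} at the accepted level $j$. Then $e'+e''\le\eta^2/K$. The acceptance rule gives $\Psi(\tilde s)=\Psi_j(\tilde s)$. Apply \eqref{eq:self} to $\Psi-\ell\ge0$ at $\tilde s$ and $s^t$, and use $\ell(s^{t-1})\le\Psi(s^{t-1})$. This gives
\[
\Psi(s^t)\le\Psi(s^{t-1})+a_t\ip{z^t}{(x^t,0)-u^t}+2e'+a_t^2\|x^t-x^{t-1}\|^2 .
\]
Next, put $D_t=h(Y^t)-\ip{Y^t}{(x,0)}\ge0$, so that $D_0=\eta^2$. As in the be-the-leader argument \cite{KV},
\[
a_t\ip{z^t}{u^t-(x,0)}=\ip{Y^t-Y^{t-1}}{u^t-(x,0)}\ge D_t-D_{t-1}-e''.
\]
Combining the two displays and summing over $t\le n\le K$ proves (a).

(b) Let $A=\sum_ta_t$, $\bar x=A^{-1}\sum_ta_tx^t$ and $(\bar u,\bar\zeta)=A^{-1}\sum_ta_tu^t\in\cD$. Then $s^n=A(\bar x-\bar u,-\bar\zeta)$. Let $x'$ be the point of $B(\bar u,r\bar\zeta/2)\subseteq X_i$ nearest to $\bar x$. The function $(y,-\zeta)\mapsto(\|y\|-r\zeta/2)_+$ is $2$-Lipschitz, vanishes on $\cC$, and equals $A\|\bar x-x'\|$ at $s^n$. Hence $A\|\bar x-x'\|\le2\dist(s^n,\cC)$. The last summand of $\Psi$ gives $\dist(s^n,\cC)\le J\eta+2\sqrt{\Psi(s^n)}$.

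(c) We first show that acceptance at a level $j\ge1$ implies
\begin{equation}\label{eq:large}
\|z\|\ge W_j\eta/8 .
\end{equation}
Let $u^*$ minimize $F$ at level $j$, and put $s^*=s^\circ-au^*$. Since $K\ge2048$, we have $\sqrt{2W_je_j}\le W_j\eta/32$. Lemma~\ref{lem:inner}, together with \eqref{eq:self}, \eqref{eq:coco} and the optimality condition for $u^*$, yields
\begin{equation}\label{eq:close}
\|z-\nabla\Psi_j(\tilde s)\|\le W_j\eta/32,\qquad\|\nabla\Psi_j(\tilde s)-\nabla\Psi_j(s^*)\|\le W_j\eta/32 .
\end{equation}
At distance at least $j\eta$ from $\cC$, both $\nabla\Psi_{j-1}$ and $\nabla\Psi_j$ have norm at least $W_j\eta/4$. If $s^*$ is that far from $\cC$, then \eqref{eq:large} follows from \eqref{eq:close}.

Otherwise $\nabla\Psi_j(s^*)=\nabla\Psi_{j-1}(s^*)$, so $u^*$ is also optimal at level $j-1$. That level was rejected, so its residual lay at distance more than $j\eta$ from $\cC$. The second inequality of \eqref{eq:close}, applied at level $j-1$, gives $\|\nabla\Psi_j(s^*)\|\ge(\frac14-\frac1{32})W_j\eta$. Again \eqref{eq:large} follows.

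Let $\chi^t$ be the value of $\chi_j$ at the accepted level. Up to logarithmic factors, step $t$ costs at most
\[
1+K^{-1}\eta^{-p}(\chi^t/\alpha)^{2/(q+2)}
\]
LO calls, including the rejected levels. This proves (c) for $q=\infty$.

Let $q<\infty$. Since $\chi^t\le2/\eta\le K^2$, we have $(\chi^t)^{2/(q+2)}\le1+\min\{\chi^t,K\}$. At level $0$, $\chi^t\le2$. At any other level, \eqref{eq:last} and \eqref{eq:large} give $\kappa^t/\kappa^{t-1}\ge1+r\chi^t/(24K)$. Using $\ln(1+y)\ge y/2$ on $[0,1]$, we obtain
\[
\sum_t\min\{\chi^t,K\}\le2K+\frac{48K}r\sum_t\ln\frac{\kappa^t}{\kappa^{t-1}}\le2K+\frac{48K}r\ln\frac6{\eta^2}.
\]
Summing the costs of the steps proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:run}}
\textbf{A common inequality}: Put $\tilde f=f-\frac{m\mu}2\|\cdot\|^2$ and $\xi_k=v_k-\nabla\tilde f(y_k)$. Given the past, $\xi_k$ has mean zero and variance at most $m\sigma^2/b_k$.

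Since $\beta_k\le T_kt_k/H$ and $A_k\ge t_k^2/(2H)$, we have $mL\beta_k^2/A_k\le P_k/2$. Smoothness and convexity of $\tilde f$ at $y_k$ then give
\[
A_k\tilde f(\bar x_k)\le A_{k-1}\tilde f(\bar x_{k-1})+\beta_k\big[\tilde f(x)+\ip{v_k-\xi_k}{\hat x_k-x}\big]+\frac{P_k}4\|\hat x_k-\hat x_{k-1}\|^2 .
\]
Let $\Gamma=\sum_ta_t\|x^t-x\|^2$. Jensen's inequality gives
\[
\tfrac12\|\bar x\|^2-\tfrac12\|x\|^2\le\sum_ta_t\ip{x^t}{x^t-x}-\tfrac12\Gamma .
\]
It also gives the following, where we use $P_{k+1}-P_k=m\mu\beta_k/2$ and $P_1R^2=\eps'/2$:
\begin{align*}
\sum_k\frac{P_k}{\beta_k}\sum_{t\in I_k}a_t\ip{x^t-\hat x_{k-1}}{x^t-x}&\ge\sum_kP_k\ip{\hat x_k-\hat x_{k-1}}{\hat x_k-x}\\
&\ge\sum_k\frac{P_k}2\|\hat x_k-\hat x_{k-1}\|^2-\frac{\eps'}4-\frac{m\mu}4\Gamma .
\end{align*}
Define $\mathcal M=\sum_k\beta_k\ip{\xi_k}{x-\hat x_{k-1}}$ and $\mathcal Q=\sum_k\beta_k^2\|\xi_k\|^2/P_k$. The three estimates and Young's inequality imply
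\[
f(\bar x)-f(x)\le\sum_k\sum_{t\in I_k}a_t\Big\langle v_k+m\mu x^t+\frac{P_k}{\beta_k}(x^t-\hat x_{k-1}),\,x^t-x\Big\rangle+\frac{\eps'}4-\frac{m\mu}4\Gamma+\mathcal M+\mathcal Q .
\]
By optimality of $x^t$, the $t$-th summand is at most
\[
-a_t\sum_iw_i\ip{g_i^t}{x^t-x}+\frac{\gamma_t}2\big(\|x^{t-1}-x\|^2-\|x^t-x\|^2-\|x^t-x^{t-1}\|^2\big).
\]
Call the lifetime of a tracker an \emph{epoch}. Write $w$ for its weight and $s$ for its final residual. Apply Lemma~\ref{lem:track}(a) to each epoch. The terms $\|x^t-x^{t-1}\|^2$ cancel by the choice of $\gamma_t$, and we obtain
\begin{equation}\label{eq:master}
f(\bar x)-f(x)+\sum_i\sum_{\text{epochs of }i}w\big(\Psi(s)-3\eta^2\big)\le\frac{\eps'}4+\mathcal M+\mathcal Q+\Theta,
\end{equation}
where
\[
\Theta=\frac{\gamma_1}2R^2+\sum_{t=1}^{K-1}\frac{\gamma_{t+1}-\gamma_t}2\|x^t-x\|^2-\frac{m\mu}4\Gamma .
\]
We have $\E\mathcal M=0$. Since $\sum_k\beta_k/\sqrt{A_k}\le2$, the batch sizes give $\E\mathcal Q\le\eps'/4$. Finally, $HP_k/(4mL)\ge(K/U)^2\ge1$. Hence $T_k\ge\max\{1,K/(2U)\}$ and $N\le2U+1$.

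\textbf{Convex setting}: Let worker $i$ double its weight $n_i$ times. The sequence $\gamma_t$ is nondecreasing and $K\ge4R/\eta$, so
\[
\Theta\le2R^2\gamma_K\le\eta^2w_0\sum_i2^{n_i}.
\]
An epoch that ends in a doubling has $\Psi(s)\ge16\eta^2$. After we move $\Theta$ to the left of \eqref{eq:master}, worker $i$ contributes at least $w_0\eta^2[13(2^{n_i}-1)-4\cdot2^{n_i}]$. Therefore
\[
f(\bar x)-f(x)+\frac{9\eps'}{26m}\sum_i2^{n_i}\le\frac{3\eps'}4+\mathcal M+\mathcal Q .
\]
Here $P_k=P_1$, so $\E\mathcal M^2\le4R^2P_1\E\mathcal Q\le\eps'^2$. This proves $\E(f(\bar x)-f(x))_+\le2\eps'$.

Since $f(\bar x)-f(x)\ge-4G$, we also get $\E\sum_i2^{n_i}\le3m(1+4G/\eps')$. By Markov's inequality, all $n_i$ are less than $\Lambda$ except with the stated probability. In that event each worker has at most $\Lambda$ epochs. In each epoch, $\Psi<16\eta^2$ before the last step, so Lemma~\ref{lem:track}(b) bounds the contribution of the earlier steps by $(2J+16)\eta$. The last step contributes $a_t\dist(x^t,X_i)\le2a_tR\le\eta$. Convexity of $\dist(\cdot,X_i)$ now gives $V(\bar x)\le\Lambda(2J+17)\eta$.

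The sample bound follows from $\sum_kb_k\le N+8m\sigma^2/(P_1\eps')$.

\textbf{Strongly-convex setting}: Each worker has one epoch, with final residual $s_i$, and $\gamma_t=2mw_0t^2/H^2$. From $H\ge12w_0/\mu$ and $K\ge U$ we get
\[
\frac{\gamma_{t+1}-\gamma_t}2\le\frac{3mw_0a_t}H\le\frac{m\mu a_t}4,\qquad
\Theta\le\frac{\gamma_1R^2}2\le\frac{m\mu R^2}{12H}\le\frac{\eps'}{96}.
\]
Thus \eqref{eq:master} gives $\E[f(\bar x)-f^*+w_0\sum_i\Psi(s_i)]\le\eps'$, which includes the objective bound.

Define $y\ge0$ by $m\eta^2y^2=\E\sum_i\Psi(s_i)$. Lemma~\ref{lem:track}(b) gives $\E V(\bar x)\le(2J+4\sqrt m\,y)\eta$. Consequently
\[
\eps'y^2/26\le\eps'+Z\,\E V(\bar x)\le\eps'(2+y).
\]
This forces $y\le28$ and proves the feasibility bound.

It remains to count samples. We have $T_k\ge\frac18t_{k-1}\sqrt{\mu/L}$ and $T_1\ge K/(2U)$, so $N=O(\sqrt{L/\mu}\log(2+U))$. Also $A_k\le2A_{k-1}+2T_k^2/H$, which implies $m\mu A_k\le5P_k$. Hence
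\[
\sum_kb_k\le N+\frac{40\sigma^2}{\mu\eps'}\sum_k\frac{\beta_k}{\sqrt{A_k}}\le N+\frac{80\sigma^2}{\mu\eps'} .
\]
This completes the proof. \qed

\subsection{Main results}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
The point $x'$ lies on the segment $[y,x]$, which gives the bound on $f(x')$. If $\|x-y\|\le\rho$, then $x'=x\in X$. Otherwise $x'=\theta x+(1-\theta)y$ with $\theta=\rho/\|x-y\|$.

Let $y_i$ be the projection of $y$ onto $X_i$. Since $V(y)\le\rho/2$, we have $\|x-y_i\|\ge\|x-y\|/2$. So $X_i$ contains a ball around $\theta x+(1-\theta)y_i$ of radius
\[
\alpha\theta(1-\theta)(\|x-y\|/2)^q\ge(1-\theta)\alpha(\rho/2)^q\ge(1-\theta)\|y-y_i\|.
\]
This ball contains $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=2^{-J_0}$, with $J_0\ge1$ the least integer such that
\[
(G+\sqrt m\|\cA\|)(2J_0+37)\delta\le\eps/2 .
\]
Then $1/\delta=\tO(1/\eps)$. In each setting we first compute a point $\bar x\in\cB$ with
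\begin{equation}\label{eq:target}
\E f(\bar x)-f^*\le\eps/4+G\delta,\qquad\E V(\bar x)\le2\delta .
\end{equation}

\textbf{Convex setting}: For $l\ge0$ put
\[
R_l=2^{-l},\qquad\eps_l=2^{-l/2}\eps/32,\qquad\delta_l=\max\{\delta,\alpha(R_l/4)^q\}.
\]
Let $l^*=O(\log\delta^{-1})$ be the first index with $\delta_l=\delta$. For $q=\infty$, $l^*=0$. Let $\Lambda=O(\log\eps^{-1})$ be the least integer with
\[
\sum_{l\le l^*}3m(1+4G/\eps_l)2^{-\Lambda}\le\delta/4 .
\]
Run $l=0,\dots,l^*$ uses $R=R_l$, $\eps'=\eps_l$, and the largest $\eta=2^{-J}$ with $\Lambda(2J+17)\eta\le\delta_l$. Denote its output by $o_l$. Its center is $o_{l-1}$, where $o_{-1}=c_1$. All these balls lie in $\cB$, because $\sum_lR_l\le2$. We take $\bar x=o_{l^*}$.

Say that run $l$ \emph{succeeds} if $V(o_l)\le\delta_l$. Let $x_0^*$ be a minimizer of \eqref{eq:problem}; it lies in $B(c_1,1)$. Suppose that runs $0,\dots,l$ succeed and $l<l^*$. Lemma~\ref{lem:local} then gives a point $x_{l+1}^*\in X\cap B(o_l,R_{l+1})$ with
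\[
f(x_{l+1}^*)\le f(x_l^*)+\big(f(o_l)-f(x_l^*)\big)_+ .
\]
This point is determined by the past, so Proposition~\ref{prop:run}(a) applies conditionally to the next run.

It follows that some run fails with probability at most $\delta/4$. On that event we still have $f(\bar x)-f^*\le4G$ and $V(\bar x)\le4$. If all runs succeed, then $V(\bar x)\le\delta$ and
\[
f(\bar x)-f^*\le\sum_l\big(f(o_l)-f(x_l^*)\big)_+ .
\]
This sum contributes at most $\sum_l2\eps_l\le\eps/4$ to the expectation, which proves \eqref{eq:target}.

The cost bounds hold on every sample path. Run $l$ uses at most
\[
1+O\big(2^{-3l/4}\sqrt{mL/\eps}+2^{-l}m\sigma^2/\eps^2\big)
\]
samples. These sum to the stated bound, because $l^*=o(\eps^{-1/2})$. Since $R_l\le4(\delta_l/\alpha)^{1/q}$ and $\delta_l\ge\delta$, every run has
\[
K=\tO\big(\eps^{-1/2}+R_l/\delta_l\big)=\tO\big(\eps^{-(q-1)/q}\big).
\]
A run takes $O(\Delta K)$ rounds and at most $\Lambda+1$ epochs per worker. Since $p\ge(q-1)/q$, Lemma~\ref{lem:track}(c) bounds the total number of LO calls by $\tO(\eps^{-p})$.

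\textbf{Strongly-convex setting}: The multiplier satisfies $\sum_if_i(x^{(i)})\ge f^*-\|z^*\|\|\cA\mathbf x\|$ whenever $x^{(i)}\in X_i$. Apply this to the projections of a point of $\cB$ onto the sets $X_i$. It follows that $f\ge f^*-ZV$ on $\cB$ for any $Z\ge G+\sqrt m\|\cA\|\|z^*\|$.

Perform one run with $x^0=c_1$, $R=1$, $\eps'=\eps/4$ and $\Lambda=0$. Use the largest $\eta=2^{-J}$ with
\[
(2J+112\sqrt m)\eta\le\min\{\delta,\eps/(4Z)\}.
\]
Proposition~\ref{prop:run}(b) gives \eqref{eq:target} and the sample bound. Here $1/\eta$ and $w_0$ are $\tO(1/\eps)$, so $K=\tO(\eps^{-1/2})$. This bounds the rounds. Since $p\ge1/2$, Lemma~\ref{lem:track}(c) gives $\tO(\eps^{-p})$ LO calls.

\textbf{Final feasible points}: Worker $i$ runs a fresh tracker with $\eta=\delta$ for $K=\lceil\max\{2048,\sqrt{2/\delta}\}\rceil$ steps, with $a_t=1/K$ and $x^t\equiv\bar x$. It outputs the point $x^{(i)}\in X_i$ of Lemma~\ref{lem:track}(b). This costs $\tO(\eps^{-p})$ LO calls, and no samples or rounds.

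Put $\rho=\max\{\delta,V(\bar x)\}$ and $\Psi^*=\max_t\Psi(s^t)$. For constant input we have $\tilde s=s^t$. So \eqref{eq:gap} and \eqref{eq:self} give $\|z^t\|\le\sqrt{2\Psi^*}+\delta$. Apply Lemma~\ref{lem:track}(a) to every prefix, with $x$ the projection of $\bar x$ onto $X_i$:
\[
\Psi^*\le3\delta^2+\rho\big(\sqrt{2\Psi^*}+\delta\big).
\]
Hence $\Psi^*\le8\rho^2$, and $\|x^{(i)}-\bar x\|\le2J_0\delta+12\rho$. By \eqref{eq:target}, the quantity $D=\max_i\|x^{(i)}-\bar x\|$ satisfies $\E D\le(2J_0+36)\delta$. Finally,
\[
\sum_if_i(x^{(i)})\le f(\bar x)+GD,\qquad\|\cA\mathbf x\|\le\sqrt m\|\cA\|D .
\]
By \eqref{eq:target} and the choice of $\delta$, $\mathbf x$ is an $\eps$-solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write points as $(x,y)\in\R^{d-1}\times\R$. For a convex $2$-Lipschitz function $\varphi$ with $|\varphi(0)|\le1/8$, define
\[
X(\varphi)=\{(x,y):\ \varphi(x)+\|x\|^q+y^2-y\le0\}.
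\]
For $q=\infty$, read $\|x\|^q$ as $0$ on the closed unit ball and $+\infty$ outside it. The set contains the ball of radius $1/32$ around $(0,1/2)$, and we take this center as the initial point. All its points satisfy $\|x\|\le3$, $|y|\le3$ and $y\ge\varphi(x)$.

For $q<\infty$, the defining function is Lipschitz and uniformly convex of power $q$ on a fixed neighborhood of this region, with constants depending only on $q$. Thus $X(\varphi)$ satisfies Definition~\ref{def:uc} with $\alpha$ depending only on $q$.

Both workers get $f_i(x,y)=y+\frac\mu2\|(x,y)\|^2$. Rescaling to unit diameter and $L=1$ changes only constants, so we omit it. The outputs $(x^{(i)},y^{(i)})$ of an $\eps$-solution satisfy
\begin{equation}\label{eq:sol}
y^{(1)}+y^{(2)}\le f^*+\eps,\qquad\sqrt2\,\|x^{(1)}-x^{(2)}\|\le\eps .
\end{equation}

\textbf{LO calls}: We adapt the resisting oracles of \cite{NY,GN}. Let $\mu=1$, and suppose that worker 1 makes at most $T\ge1$ calls. By adding dummy calls, assume that it makes exactly $T$. Set
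\[
n=10^4T,\qquad\rho=\tfrac18n^{-3/(2(q-1))},\qquad\omega=q(2\rho)^q,
\]
with $\omega=0$ if $q=\infty$. Since $8q4^{-q}\le1$, we have $n\omega\le\rho/\sqrt n$. Take $d>n+T$.

For orthonormal vectors $e_1,\dots,e_t$, let $\varphi_t$ be the convex conjugate of
\[
\psi_t(\xi)=\begin{cases}\max\big\{\rho(2\|\xi\|-1),\ \max_{j\le t}(\rho\ip\xi{e_j}-j\omega)\big\},&\|\xi\|\le1,\\+\infty,&\text{otherwise.}\end{cases}
\]
Then $\varphi_t$ is $1$-Lipschitz, $0\le\varphi_t(0)\le\rho$, $\varphi_t(x)\ge\|x\|-\rho$, and $\varphi_{t+1}\le\varphi_t$. Worker 2 has the set $X(\|\cdot\|)$.

At the $t$-th query of worker 1, choose $e_t$ orthogonal to the earlier $e_j$ and to the $x$-parts of the first $t$ queries. Answer with a maximizer $(x,y)$ over $X(\varphi_t)$. At the end, choose $e_{T+1},\dots,e_n$ orthogonal to all the queries. We claim that the $t$-th answer is also a maximizer over $X(\varphi_{t'})$ for every $t\le t'\le n$.

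This is clear for a zero query. Otherwise the KKT conditions say that the $x$-part of the query is a positive multiple of $\xi+q\|x\|^{q-2}x$, for some $\xi\in\partial\varphi_t(x)$. For $q=\infty$ the second term is absent, because $\|x\|\le\rho+1/4<1$. There are two cases.
\begin{itemize}
\item If $\|x\|\le2\rho$, orthogonality gives $\rho|\ip\xi{e_j}|\le\omega/2$ for all $j\ge t$. So no term with $j>t$ exceeds the term $j=t$ of $\psi_t(\xi)$.
\item If $\|x\|>2\rho$, then $\|\xi\|=1$, because $x\in\partial\psi_t(\xi)$ and $\psi_t$ is $2\rho$-Lipschitz on the unit ball. So $\psi_t(\xi)\ge\rho\ge\rho\ip\xi{e_j}$ for every $j$.
\end{itemize}
In both cases $\psi_{t'}(\xi)=\psi_t(\xi)$. Hence $\varphi_{t'}(x)=\varphi_t(x)$ and $\xi\in\partial\varphi_{t'}(x)$. The KKT conditions therefore persist, which proves the claim.

The algorithm thus gives the same output for $X_1=X(\varphi_T)$ and for $X_1=X(\varphi_n)$. Evaluating $\psi_T$ at $-\frac1{4\sqrt T}\sum_{j\le T}e_j$ shows that $\varphi_T(0)\ge\rho/(4\sqrt T)$. Feasibility in the first instance gives
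\[
y^{(1)}+y^{(2)}\ge\varphi_T(0)-\|x^{(1)}\|+\|x^{(2)}\|\ge\frac\rho{4\sqrt T}-\eps .
\]
In the second instance, $\varphi_n(0)\le\rho/\sqrt n+n\omega\le2\rho/\sqrt n$. So $(0,4\rho/\sqrt n)$ lies in both sets, and $f^*\le12\rho/\sqrt n=0.12\,\rho/\sqrt T$. By \eqref{eq:sol},
\[
2\eps\ge0.13\,\rho/\sqrt T=\Omega\big(T^{-(q+2)/(2(q-1))}\big).
\]

\textbf{Rounds}: We embed the chain construction of \cite{AS}. Suppose that the algorithm uses $K$ rounds. Let $n=K+2=d-1$ and $0<R\le1/8$. With the convention $x_0=R/\sqrt n$, take $X_i=X(\varphi^{(i)})$, where
\[
\varphi^{(1)}(x)=\Big(\sum_{j\text{ odd}}(x_j-x_{j-1})^2\Big)^{1/2},\qquad
\varphi^{(2)}(x)=\Big(\sum_{j\text{ even}}(x_j-x_{j-1})^2\Big)^{1/2},
\]
and $j$ ranges over $1,\dots,n$.

Setting $x_j=0$ for all $j>k$ preserves membership in $X_1$ when $k$ is odd, and in $X_2$ when $k$ is even. For such $k$, the oracle can answer a query that vanishes beyond $x_k$ with a point that does too. Gradients reveal no new coordinates. By induction on the rounds, both outputs vanish beyond $x_{K+1}$, so $x^{(1)}_n=0$.

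The Cauchy--Schwarz inequality now gives $\varphi^{(1)}(x^{(1)})+\varphi^{(2)}(x^{(1)})\ge R/n$. Since $\varphi^{(2)}$ is $\sqrt2$-Lipschitz, we get $y^{(1)}+y^{(2)}\ge R/n-\eps$.

The point with all $x_j=R/\sqrt n$ and $y=2R^q$ lies in both sets, so $f^*\le4R^q+2\mu R^2$. Choose $R=\frac18n^{-1/(q-1)}$ if $\mu=0$, and $R=1/(12n)$ if $\mu=1$. In both cases $f^*\le R/(2n)$, and \eqref{eq:sol} gives $\eps\ge R/(4n)$. This yields $n=\Omega(\eps^{-(q-1)/q})$ and $n=\Omega(\eps^{-1/2})$, respectively.
\end{proof}

\end{document}
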